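# A Short Proof of Tractability for Existential Interpretability Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

First-order logic over partial instances is a language for asking questions about a classifier. Barceló, Pérez and Subercaseaux proved that its existential and universal queries of constant size can be evaluated in polynomial time over free binary decision diagrams and perceptrons. Their proof turns a query into constraints and solves them in several stages. We give a short, self-contained proof with no constraint solving. One explicit map moves any tuple of witnesses into a set that can be listed in polynomial time, so exhaustive search over that set decides the query.

## 1 Introduction

Many questions about a classifier ask whether certain inputs exist. An auditor may ask, for example, whether two different applicants who match a profile $\boldsymbol c$ are both granted a loan. In the logic of Barceló, Pérez and Subercaseaux [5], this reads

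$$\exists \boldsymbol x\,\exists \boldsymbol y\,\big(\mathrm{Positive}(\boldsymbol x)\wedge \mathrm{Positive}(\boldsymbol y)\wedge \boldsymbol c\subseteq \boldsymbol x\wedge \boldsymbol c\subseteq \boldsymbol y\wedge \boldsymbol x\neq \boldsymbol y\big).$$

With $n$ features, each variable has $3^n$ possible values. Nevertheless, the main theorem of [5], its Theorem 4, shows that existential and universal queries of constant size are tractable over free binary decision diagrams (FBDDs) and perceptrons. This separates those models from multilayer perceptrons, for which the problem is NP-hard [5, Theorem 2].

The proof in [5] works on the syntax of the query. It enumerates truth values for eight kinds of terms, translates four of the kinds into propositional constraints, and lists minimal sets of literals satisfying them. It then collapses the strongly connected components of a containment graph and propagates values in topological order. Finally, it guesses features for the remaining negated containments and treats full and partial variables by cases. Its test for positive completions relies on two results of [4].

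Arenas et al. [1] later named the logic FOIL. They state the result for decision trees and ordered diagrams in their Proposition 1, and obtain it for perceptrons from a characterization of a richer fragment in their Corollary 1.¹ Subsequent work studies a tractable language specific to decision trees [3] and richer languages whose evaluation lies in the Boolean hierarchy [2, 3].

We replace all the constraint-solving stages by one map: *shrink each witness to the constants it contains together with its values on a few features, and complete it again if it was positive*. Four short checks show that this map preserves every atomic fact and its negation. The algorithm is then exhaustive search over a set that depends on the query only through its constants and its number of variables.

Three ingredients come from [5]: one feature certifies a failed containment, unconstrained features can be left undefined, and the model matters only through positive completions. The routines for finding completions are standard [4, 6], and we prove them in full. Moving witnesses along an embedding is a textbook device of model theory [7]. The contribution here is the particular embedding and its small target set.

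Section 2 fixes the setting, Section 3 presents the theorem and two by-products, and Section 4 discusses extensions. Complete proofs are in the appendix.

¹ As we recall it, the proof of Proposition 1 in the appendix of [1] also covers FBDDs and also proceeds by guessing and propagating constraints. We have not re-examined that appendix, so our step-by-step comparison is with [5].

## 2 Models and Logical Structures

**Models and instances.** A *model* of dimension $n$ represents a function $\mathcal M:\{0,1\}^n\to\{0,1\}$. Vectors in $\{0,1\}^n$ are *instances*, and an instance $\boldsymbol x$ is *positive* if $\mathcal M(\boldsymbol x)=1$. Vectors in $U=\{0,1,\bot\}^n$ are *partial instances*. A vector with an entry $\bot$ is never positive.

A *literal* is a pair $(i,b)$ with $1\le i\le n$ and $b\in\{0,1\}$. We identify $\boldsymbol x\in U$ with the set of literals $\{(i,x_i):x_i\ne\bot\}$. Thus $U$ consists of the sets with at most one literal per feature, and it is closed under subsets. A *completion* of $\boldsymbol y$ is an instance containing $\boldsymbol y$. Since instances are maximal in $U$, for all $\boldsymbol x,\boldsymbol y\in U$,

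$$\text{if } \boldsymbol x \text{ is positive and } \boldsymbol x\subseteq \boldsymbol y, \text{ then } \boldsymbol x=\boldsymbol y. \tag{$\star$}$$

**Structures and queries.** A model induces a structure $\mathfrak A$ with universe $U$, the relation $\subseteq$, the predicate $\mathrm{Positive}$, and a constant for each element of $U$. A sentence is *existential* if it has the form $\exists \boldsymbol x_1\cdots\exists \boldsymbol x_k\,\psi$, where $\psi$ is quantifier-free and may use negation and equality. *Universal* sentences are defined dually.

**Remark.** As in [5], we take $n\le|\mathcal M|$, and the structure $\mathfrak A$ is not part of the input. A constant is given as a vector but counts as one symbol in the size of a sentence.

## 3 Complexity Results

An *FBDD* is a rooted directed acyclic graph whose leaves are labeled true or false. Each other node tests a feature and has two outgoing edges, labeled $0$ and $1$. No path tests a feature twice. An instance is positive if following its values from the root leads to a true leaf.

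A *perceptron* consists of rational weights $\boldsymbol w$ and a rational threshold $t$, written in binary. An instance $\boldsymbol x$ is positive if $\boldsymbol w\cdot\boldsymbol x\ge t$.

The problem called EVALUATION-$O(1)$ in [5] is the following one, for an arbitrary fixed bound $\ell$.

> **Problem:** EVALUATION-$\ell$
>
> **Input:** A model $\mathcal M$ and a sentence $\varphi$ of size at most $\ell$
>
> **Output:** Whether $\mathfrak A\models\varphi$

**Theorem 1** ([5, Theorem 4]). *For every fixed $\ell$, EVALUATION-$\ell$ for existential or universal sentences can be solved in polynomial time over FBDDs and perceptrons.*

*Proof sketch.* List the partial instances that are unions of constants of $\varphi$ and boundedly many literals. Add one positive completion of each, where one exists. The list has polynomial length, and the map described in the introduction sends any tuple of witnesses to a tuple of witnesses in the list. □

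It is observed in [5] that testing for a positive completion is the only step that depends on the class of models. The same is true here, which gives the following criterion.

**Corollary 1.** *Theorem 1 holds for a class of models if and only if one can decide in polynomial time, given a model in the class and a partial instance, whether that partial instance has a positive completion.*

The proof also accommodates the predicate $\mathrm{Full}$, which holds exactly for instances and is not existentially definable [1]. With this predicate, the sufficient reason query of [5] becomes universal.

**Corollary 2.** *Theorem 1 remains true when $\mathrm{Full}$ is allowed as an atomic predicate.*

## 4 Future work: *further predicates*

**Predicates about all completions.** Corollary 2 cannot be extended to the predicate "every completion is positive" unless P = NP, because existential queries then become NP-hard on decision trees [1, Proposition 3]. Shrinking a witness can destroy this property. It would be interesting to classify the unary predicates that can be added without losing tractability.

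**Counting.** Our map preserves the existence of witnesses but not their number. The counting operators proposed in [5] therefore need a different argument.

## Broader Impact

This note simplifies the proof of a known result. A shorter correctness argument may make tools for auditing models easier to verify.

## Appendix

### A Proof of Theorem 1

We begin with the standard routines for finding completions.

**Lemma 1.** *Given an FBDD or a perceptron and $\boldsymbol y\in U$, one can compute in deterministic polynomial time a partial instance $\boldsymbol y^+\supseteq \boldsymbol y$ that is positive whenever $\boldsymbol y$ has a positive completion.*

*Proof.* For a perceptron, set each undefined feature $i$ to $1$ if $w_i>0$ and to $0$ otherwise. This maximizes $\boldsymbol w\cdot\boldsymbol x$ over the completions $\boldsymbol x$ of $\boldsymbol y$.

For an FBDD, delete the edges that contradict a literal of $\boldsymbol y$, and search for a path from the root to a true leaf. Any positive completion follows such a path, so if there is none, return $\boldsymbol y$. Otherwise, add the literals of the path found to $\boldsymbol y$ and set the remaining features to $0$. No conflict arises, since the path agrees with $\boldsymbol y$ and tests no feature twice. The resulting instance follows the path, so it is positive. □

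Given $C\subseteq U$ and an integer $s$, call a partial instance *simple* if it is the union of some members of $C$ (possibly none) and a set of at most $s^2$ literals. Let

$$D(C,s)=\{\boldsymbol y,\ \boldsymbol y^+ : \boldsymbol y\text{ is simple}\}.$$

**Lemma 2.** *Let $C\subseteq S\subseteq U$ with $|S|\le s$. There is a map $h:S\to D(C,s)$ that fixes every member of $C$ and satisfies, for all $\boldsymbol x,\boldsymbol y\in S$,*

$$\boldsymbol x\text{ is positive}\iff h(\boldsymbol x)\text{ is positive},\qquad\quad \boldsymbol x\subseteq \boldsymbol y\iff h(\boldsymbol x)\subseteq h(\boldsymbol y).$$

*Proof.* For each pair $\boldsymbol x,\boldsymbol y\in S$ with $\boldsymbol x\not\subseteq \boldsymbol y$, choose a feature $i$ with $x_i\ne\bot$ and $x_i\ne y_i$. Let $I$ be the set of chosen features, so $|I|\le s^2$. Write $\boldsymbol x|_I$ for the set of literals of $\boldsymbol x$ on features in $I$. For $\boldsymbol x\in S$, define

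$$\boldsymbol x^\circ=\boldsymbol x|_I\ \cup\bigcup_{\boldsymbol c\in C,\ \boldsymbol c\subseteq \boldsymbol x}\boldsymbol c,
\qquad\quad
h(\boldsymbol x)=\begin{cases}(\boldsymbol x^\circ)^+&\text{if }\boldsymbol x\text{ is positive},\\ \boldsymbol x^\circ&\text{otherwise.}\end{cases}$$

Since $\boldsymbol x^\circ\subseteq \boldsymbol x$, the set $\boldsymbol x^\circ$ is a partial instance. It is simple, so $h(\boldsymbol x)\in D(C,s)$. In both cases $\boldsymbol x^\circ\subseteq h(\boldsymbol x)$.

1. *Constants.* If $\boldsymbol c\in C$, then $\boldsymbol c^\circ=\boldsymbol c$. If $\boldsymbol c$ is positive, then also $\boldsymbol c^+=\boldsymbol c$ by $(\star)$. Hence $h(\boldsymbol c)=\boldsymbol c$.

2. *Positivity.* If $\boldsymbol x$ is positive, it is a positive completion of $\boldsymbol x^\circ$, so $h(\boldsymbol x)$ is positive. If $\boldsymbol x$ is not positive, then by $(\star)$ neither is its subset $\boldsymbol x^\circ=h(\boldsymbol x)$.

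3. *Containment.* The case $\boldsymbol x=\boldsymbol y$ is trivial. If $\boldsymbol x\subsetneq \boldsymbol y$, then $\boldsymbol x$ is not positive by $(\star)$, and $\boldsymbol x^\circ\subseteq \boldsymbol y^\circ$ by definition. Hence $h(\boldsymbol x)=\boldsymbol x^\circ\subseteq \boldsymbol y^\circ\subseteq h(\boldsymbol y)$.

4. *Non-containment.* Every $\boldsymbol z\in S$ has the same entries as $h(\boldsymbol z)$ on $I$. Indeed, if $\boldsymbol z$ is not positive, then $\boldsymbol z|_I\subseteq h(\boldsymbol z)\subseteq \boldsymbol z$. If it is positive, then $\boldsymbol z|_I\subseteq h(\boldsymbol z)$ and $\boldsymbol z|_I$ already defines every feature in $I$. So the feature chosen for $\boldsymbol x\not\subseteq \boldsymbol y$ also shows $h(\boldsymbol x)\not\subseteq h(\boldsymbol y)$. □

**Example 1.** Let $\mathcal M$ be the perceptron of dimension $6$ with all weights $1$ and threshold $4$. Let $S$ be the first column below, and let $C$ consist of its first entry. Features $2$ and $3$ certify all non-containments in $S$, so we may take $I=\{2,3\}$.

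| $\boldsymbol x$ | $\boldsymbol x^\circ$ | $h(\boldsymbol x)$ |
|---|---|---|
| 1 ⊥ ⊥ ⊥ ⊥ ⊥ | 1 ⊥ ⊥ ⊥ ⊥ ⊥ | 1 ⊥ ⊥ ⊥ ⊥ ⊥ |
| 1 0 ⊥ 1 1 ⊥ | 1 0 ⊥ ⊥ ⊥ ⊥ | 1 0 ⊥ ⊥ ⊥ ⊥ |
| 1 0 1 1 1 0 | 1 0 1 ⊥ ⊥ ⊥ | 1 0 1 1 1 1 |
| 1 0 0 1 1 1 | 1 0 0 ⊥ ⊥ ⊥ | 1 0 0 1 1 1 |

**Theorem 1.** *For every fixed $\ell$, EVALUATION-$\ell$ for existential or universal sentences can be solved in polynomial time over FBDDs and perceptrons.*

*Proof.* A universal sentence is decided through its negation, so let $\varphi=\exists \boldsymbol x_1\cdots\exists \boldsymbol x_k\,\psi$. Let $C$ be its set of constants, let $s=k+|C|\le\ell$, and let $D=D(C,s)$. The algorithm accepts if and only if some tuple in $D^k$ satisfies $\psi$.

If it accepts, then $\varphi$ is true, since $D\subseteq U$. Conversely, suppose that $\psi(\boldsymbol a_1,\dots,\boldsymbol a_k)$ holds, and apply Lemma 2 to $S=C\cup\{\boldsymbol a_1,\dots,\boldsymbol a_k\}$. Replacing each $\boldsymbol a_j$ by $h(\boldsymbol a_j)$ preserves the truth value of every atom of $\psi$. This includes equalities, which amount to two containments. Hence $\psi(h(\boldsymbol a_1),\dots,h(\boldsymbol a_k))$ holds, and the algorithm accepts.

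To list $D$, form the at most $2^s(2n+1)^{s^2}$ unions in the definition of a simple partial instance, discard those not in $U$, and apply Lemma 1 to the rest. Since $k\le s\le\ell$, the set $D^k$ is listed in polynomial time. Testing a tuple takes a bounded number of vector comparisons and evaluations of $\mathcal M$. □

### B Proofs of the corollaries

*Proof of Corollary 1.* The condition is necessary because it is expressed by the query $\exists \boldsymbol x\,(\boldsymbol c\subseteq \boldsymbol x\wedge\mathrm{Positive}(\boldsymbol x))$.

Conversely, suppose the test is available. Applied to an instance, it evaluates $\mathcal M$. It also yields Lemma 1: if $\boldsymbol y$ has no positive completion, return $\boldsymbol y$, and otherwise fill its undefined features one at a time so that a positive completion remains. The proof of Theorem 1 uses nothing else about the model. □

*Proof of Corollary 2.* Minimizing the weighted sum, or searching for a false leaf, gives as in Lemma 1 a partial instance $\boldsymbol y^-\supseteq \boldsymbol y$ that is an instance with value $0$ whenever $\boldsymbol y$ has such a completion. Add $\boldsymbol y^-$ to $D$ for each simple $\boldsymbol y$, and redefine $h(\boldsymbol x)=(\boldsymbol x^\circ)^-$ for instances $\boldsymbol x$ with value $0$.

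Now $h$ sends each instance to an instance with the same value. It sends every other $\boldsymbol x$ to $\boldsymbol x^\circ\subseteq \boldsymbol x$, which is not an instance. Thus it preserves the truth values of $\mathrm{Full}$ and $\mathrm{Positive}$. Property $(\star)$ and checks 1, 3 and 4 hold with "an instance" in place of "positive", using $\boldsymbol c^-$ in check 1 when $\boldsymbol c$ has value $0$. The proof of Theorem 1 then applies to the enlarged set $D$. □
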